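# The Generalized Hotelling's Theorem for Normal Data with p ≥ n − 1: Exact Chi-Square Error Rate and an F Approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large p small n data, Hotelling's $T^2$, Moore–Penrose inverse, Singular Wishart matrix, Total variation.

**AMS Subject Classification:** 62H10, 62H15, 62E17.

**Abstract**

We study Hotelling's statistic built on the Moore–Penrose inverse, for $p$-variate normal data with $m\le p$ degrees of freedom and an arbitrary positive definite covariance matrix. Up to universal constants, we determine the error of the best $\chi^2(m)$ approximation with a deterministic scale. This gives a necessary and sufficient condition for the generalized Hotelling's Theorem of Secchi, Stamm and Vantini, for fixed or growing $m$. We also prove an $F$ approximation in total variation and, when an effective number of degrees of freedom diverges, characterize its validity. The normalizing constants are explicit functions of the population eigenvalues.

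## 1 Introduction

In genomics, spectroscopy and functional data analysis, the variables recorded on each unit often outnumber the units. The sample covariance matrix is then singular, and Hotelling's $T^2$ can be retained only by means of a generalized inverse. The resulting statistic is not affine invariant, so its null law depends on the population covariance matrix $\Sigma$.

Srivastava (2007) introduced the Moore–Penrose version of $T^2$. He found its exact $F$ law for spherical $\Sigma$, and a normal approximation under convergence assumptions on normalized traces of powers of $\Sigma$. Secchi, Stamm and Vantini (2011, 2013) considered a fixed number $m$ of degrees of freedom. Theorem 3 of their 2011 report states a $\chi^2(m)$ limit as $p\to\infty$ when $\operatorname{tr}\Sigma/p$ and $\operatorname{tr}\Sigma^2/p$ have positive finite limits. These are the results closest to ours.

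More is known when the sample covariance matrix is invertible. Pan and Zhou (2011), Li, Pan and Zhou (2026) and Liu et al. (2026) give limit theorems and error bounds for non-normal data. There affine invariance removes $\Sigma$, whereas here the dependence on $\Sigma$ is the whole problem.

Related functionals occur in random matrix theory and in ridgeless regression. First-order approximations are given by Dereziński, Liang and Mahoney (2019), Hastie et al. (2022), Cheng and Montanari (2022), Han and Xu (2023) and Bodnar and Parolya (2024). We borrow from this literature the implicit regularization parameter in (1) below. Li, Xie and Wang (2020) prove central limit theorems for the ridgeless risk, with $\Sigma=I$ when $p>n$.

We keep normality and allow every $m\le p$ and every positive definite $\Sigma$. We obtain matching upper and lower bounds for the best $\chi^2(m)$ approximation. We then give an $F$ approximation that can remain accurate when the $\chi^2(m)$ approximation fails. For example, if $\Sigma$ has bounded condition number, the best $\chi^2(m)$ error has exact order $m/p$, while the $F$ error is $O((p-m+1)^{-1/2})$.

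Section 2 states the two theorems and derives them from four lemmas. Section 3 applies them to one and two normal populations, Section 4 gives examples, and Section 5 discusses their scope. The lemmas are proved in the appendices.

## 2 Generalized Hotelling's Theorem for All $m\le p$

We start from the case in which the law is a known $F$ distribution.

**Theorem 1** (Spherical case; Srivastava, 2007)**.** *For $p\ge m\ge1$, suppose that:*

*(i) $\mathbf X\sim N_p(\mu,\Sigma)$, with $\Sigma$ positive definite;*

*(ii) $W\sim Wishart_p(\Sigma,m)$;*

*(iii) $W$ is independent of $\mathbf X$.*

*Put $Q=(\mathbf X-\mu)'W^+(\mathbf X-\mu)$. If $\Sigma$ is a multiple of the identity, then $(p-m+1)Q/m\sim F(m,p-m+1)$.*

For general $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_p$, put $k=m-1$ and let $t_0\ge0$ be the unique solution of
$$\sum_{i=1}^p\frac{t_0\lambda_i}{1+t_0\lambda_i}=k.\tag{1}$$
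Let $b_i=\lambda_i/(1+t_0\lambda_i)$ be the eigenvalues of $B=\Sigma(I+t_0\Sigma)^{-1}$, and let $a_i=t_0b_i\in[0,1)$. Define three probability vectors by
$$u_i\propto b_i,\qquad v_i\propto b_i(1-a_i),\qquad w_i\propto b_i^2 .$$
With $|\cdot|$ the Euclidean norm, set
$$\nu=\frac{(\operatorname{tr}B)^2}{\operatorname{tr}B^2}-m+1,\qquad \eta=m|w|^2=\frac{m\operatorname{tr}B^4}{(\operatorname{tr}B^2)^2},\qquad \varepsilon=m|w-2u|^2+\eta^2 .$$
The number $\nu$ is positive and takes the place of $p-m+1$.

We write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances. The letters $c,C$ denote positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

**Theorem 2** (Exact order of the $\chi^2$ approximation)**.** *For $p\ge m\ge1$, suppose that (i)–(iii) hold. Then*
$$c\min(1,\varepsilon)\le\inf_{s>0}d_K\big(sQ,\chi^2(m)\big)\le\inf_{s>0}d_{TV}\big(sQ,\chi^2(m)\big)\le C\min(1,\varepsilon),\tag{2}$$
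$$d_{TV}\big(\nu Q,\chi^2(m)\big)\le C\eta.\tag{3}$$
*Consequently, along any sequence of triples $(m,p,\Sigma)$, some deterministic multiple of $Q$ approaches $\chi^2(m)$ in either distance if and only if $\eta\to0$. In that case the multiple $\nu Q$ does so.*

For the second theorem, write $\bar f=\sum_if_ia_i$ for $f\in\{u,v,w\}$, and set
$$\delta=\sum_ia_i(1-a_i),\qquad \ell=u+v-w,\qquad\gamma_1=\bar w-\bar v,\qquad\gamma_2=\bar w-\bar v-\bar u,$$
$$\frac1d=|\ell|^2+\frac{\gamma_1^2+\gamma_2^2}{\delta},\qquad \zeta^2=|w|^2+\frac1\nu,\qquad\sigma^2=\frac1m+\zeta^2,\qquad\rho=\frac{(\sum_iw_i^4)^{1/2}}{\sigma^2}.$$
When $m=1$, every term with $\delta$ in the denominator is read as zero. The choice of $d$ matches a leading-order variance on the logarithmic scale, in the spirit of Satterthwaite (1946). For spherical $\Sigma$ one finds $\nu=d=p-m+1$.

**Theorem 3** ($F$ approximation)**.** *For $p\ge m\ge1$, suppose that (i)–(iii) hold. Then*
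$$d_{TV}\big(\nu Q/m,\;F(m,d)\big)\le C(\zeta+\rho).\tag{4}$$
*Along any sequence of triples with $\nu\to\infty$, the following are equivalent:*

*(a) $\rho\to0$;*

*(b) the left side of (4) tends to zero;*

*(c) $d_K(sQ,F(m,d'))\to0$ for some deterministic positive sequences $s$ and $d'$.*

The proofs use some auxiliary variables. Let $z_1,\dots,z_p,t_1,t_2$ be independent, with $z_i\sim N(0,1)$. For $k\ge1$, let each $t_j$ have density proportional to
$$t^{k/2-1}\det(I+t\Sigma)^{-1/2},\qquad t>0,\tag{5}$$
and put $y_j=t_j/t_0-1$. For $k=0$ put $t_j=y_j=0$. With $e_{ji}=(1+a_iy_j)^{-1}$, define
$$A_u=\sum_iu_ie_{2i}z_i^2,\qquad A_v=\sum_iv_ie_{1i}e_{2i}z_i^2,\qquad A_w=\sum_iw_ie_{1i}e_{2i}z_i^2,$$
$$R^*=\nu\,\frac{A_uA_v}{A_w},\qquad\Theta=\log\frac{R^*}{\nu}.$$
We also write
$$\xi_f=\sum_if_i(z_i^2-1),\qquad\kappa=\frac{a_{\max}}{\sqrt\delta},\qquad\tau^2=\frac1d+\zeta^4,$$
where $a_{\max}=\max_ia_i$. Elementary relations among these constants are collected in Proposition 9 of Appendix A.

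For a random variable $T$, the notation $T=O(x)$ means that for every $r\ge1$ there is $C_r$, depending only on $r$, such that $\|T\|_r\le C_rx$ whenever $\nu\ge C_r$. The notation $T=O_*(x)$ means that this bound holds whenever $\zeta\le1/C_r$. An $O$ bound is also an $O_*$ bound, and both kinds of bound can be multiplied, by Hölder's inequality.

**Lemma 4.** *Under (i)–(iii), $Q$ has the law of $V/R$, where $V\sim\chi^2(m)$ and $R>0$ are independent. There is a weight $\omega=\omega(z,t_1,t_2)\ge0$ such that $E\varphi(R)=E[\omega\varphi(R^*)]$ for all Borel $\varphi\ge0$. Moreover,*
$$\omega=1+O(\nu^{-1/4}),\qquad\omega=1+O_*(\zeta),\qquad R^*=\frac{\nu\,(1+O(\nu^{-1/4}))}{1+\xi_w}.$$

**Lemma 5.** *We have*
$$\Theta=\xi_\ell+\gamma_1y_1+\gamma_2y_2+O_*(\zeta^2+\zeta\kappa),\qquad y_j=O(\delta^{-1/2}).\tag{6}$$
*There is a universal $\zeta_0>0$ such that, for $\zeta\le\zeta_0$,*
$$c\tau\le\|\Theta-E\Theta\|_2\le\|\Theta-E\Theta\|_4\le C\tau,\tag{7}$$
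*and, for every bounded $C^1$ function $\varphi$ with bounded derivative,*
$$\Big|E\Theta\varphi(\Theta)-\frac2dE\varphi'(\Theta)\Big|\le C\zeta\sigma\|\varphi\|_\infty+C(\zeta+\rho)\sigma^2\|\varphi'\|_\infty.\tag{8}$$

**Lemma 6.** *If $R/s\to1$ in probability along a sequence of triples, with $s$ deterministic, then $\zeta\to0$.*

**Lemma 7.** *Let $V\sim\chi^2(m)$. The density $f_m$ of $\log(V/m)$ satisfies $\|f_m'\|_1\le\sqrt m$ and $\|f_m''\|_1\le m$. If $T$ is independent of $V$, then*
$$cE\min(1,mT^2)\le d_K(Ve^T,V)\le d_{TV}(Ve^T,V)\le\sqrt m\,|ET|+mET^2,$$
*where the last inequality assumes $ET^2<\infty$.*

*Proof of Theorem 2.* Since $\varepsilon\ge\eta^2$, the upper bounds need proof only when $\eta$ is below a small universal constant. Proposition 9(e) then gives $m\zeta^2\le3\eta$ and $m\tau^2\asymp\varepsilon$. By Lemma 4 and (7),
$$\operatorname{Var}(\log R)\le E[\omega(\Theta-E\Theta)^2]\le\|\omega\|_2\|\Theta-E\Theta\|_4^2\le C\tau^2.$$
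Lemma 7 with $T=E\log R-\log R$ proves the upper bound in (2).

By (6) and Proposition 9(c,d), $\Theta=O_*(\zeta)$ and
$$|E\Theta|\le C\big(\bar w/\sqrt\delta+\zeta^2+\zeta\kappa\big)\le C\sqrt m\,\zeta^2.$$
Therefore $E[\omega\Theta^2]\le C\zeta^2$ and $|E[\omega\Theta]|\le|E\Theta|+\|\omega-1\|_2\|\Theta\|_2\le C\sqrt m\,\zeta^2$. Lemma 7 with $T=\log(\nu/R)$ gives (3).

For the lower bound, Lemma 7 reduces the task to proving
$$E\min\big(1,m\log^2(R/s)\big)\ge c\min(1,\varepsilon)\qquad\text{for all }s>0.\tag{9}$$
Suppose first that $\zeta\le\zeta_0$. By (7), for every real $x$ we have $\|\Theta-x\|_2\ge c\tau$ and $\|\Theta-x\|_4\le C\|\Theta-x\|_2$. The Paley–Zygmund inequality gives $P(|\Theta-x|\ge c\tau)\ge c$. Since $d_{TV}(R,R^*)\le C\zeta$, the same holds for $\log(R/\nu)$ after decreasing $\zeta_0$. Thus the left side of (9) is at least $c\min(1,m\tau^2)$. This suffices by Proposition 9(e) if $\eta\le1/2$, and by Proposition 9(d) if $\eta>1/2$.

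Over all triples with $\zeta>\zeta_0$ and all $s$, the left side of (9) has a positive infimum. Otherwise some sequence would contradict Lemma 6. This proves (9). The last assertion follows from (2), (3) and $\varepsilon\ge\eta^2$. □

*Proof of Theorem 3.* For (4) we may assume that $\zeta$ is small. Proposition 9(c,d) then gives $\sigma^2\asymp1/m+1/d$.

Fix a Borel set $\mathcal A$ and put $h(x)=P(\log(V/m)-x\in\mathcal A)$. Then $0\le h\le1$, and Lemma 7 gives $\|h'\|_\infty\le\sqrt m$ and $\|h''\|_\infty\le m$. Let $\mathcal N\sim N(0,2/d)$. The bounded solution of Stein's equation
$$(2/d)\varphi'(x)-x\varphi(x)=h(x)-Eh(\mathcal N)$$
satisfies $\|\varphi\|_\infty\le C\sqrt d$ and $\|\varphi'\|_\infty\le d$. It also has the form $\varphi(x)=-\int_0^1Eh'(rx+\sqrt{1-r^2}\,\mathcal N)\,dr$. For these facts see Nourdin and Peccati (2012, Chapter 3). Together they give
$$\|\varphi\|_\infty\le C\min(m,d)^{1/2}\le C/\sigma,\qquad\|\varphi'\|_\infty\le\min(m,d)\le C/\sigma^2.$$
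By (8), $|Eh(\Theta)-Eh(\mathcal N)|\le C(\zeta+\rho)$.

Now let $\Theta_0=\log(\chi^2(d)/d)$. Integration by parts gives $E[(e^{\Theta_0}-1)\varphi(\Theta_0)]=(2/d)E\varphi'(\Theta_0)$. Also $E|e^{\Theta_0}-1-\Theta_0|=-E\Theta_0\le2/d$, because $\log x-\Gamma'(x)/\Gamma(x)\le1/x$. Hence
$$|Eh(\Theta_0)-Eh(\mathcal N)|\le C/(d\sigma)\le C\zeta.$$
Finally, $|Eh(\log(R/\nu))-Eh(\Theta)|\le C\zeta$ by Lemma 4. Adding the three bounds proves (4).

Assume now that $\nu\to\infty$. Hölder's inequality gives $\sum w_i^4\ge|w|^6$, so $\rho\ge|w|^3/(2+1/\nu)$. Thus (a) implies $\zeta\to0$, and (b) follows. Clearly (b) implies (c).

Suppose that (c) holds while $\rho$ stays away from zero along a subsequence. Label the largest $w_i$ as $w_1$. Since $\rho\sigma^2\le w_1|w|\le w_1\sigma$, we have $w_1\ge\rho\sigma$. After passing to further subsequences, there are two cases.

*Case 1: $\zeta\to0$.* Then $\sigma\le\zeta/\rho\to0$, so $m\to\infty$. Since $u_1,v_1\le2\sigma^2$, the ratio $|\ell_1|/\sigma$ stays away from $0$ and $\infty$. By Lemma 4 and (6), $\sigma^{-1}\log(\nu Q/m)$ has the same weak limits as the sum of $-(\ell_1/\sigma)(z_1^2-1)$ and an independent tight term. By Cramér's decomposition theorem, every such limit is nondegenerate and non-normal.

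By (c), a shift of $\sigma^{-1}\log F(m,d')$ has the same limits. As $\sigma\to0$, this forces $d'\to\infty$. But then the standardized $\log F(m,d')$ is asymptotically normal, which contradicts the convergence of types theorem.

*Case 2: $|w|$ stays away from zero.* The variable $1+\xi_w$ has mean one, variance $2|w|^2$ and bounded moments of every order. Its Laplace transform at $x>0$ is at most $(1+2x)^{-1/2}$. Along a subsequence it therefore converges to a strictly positive, nonconstant $A_\infty$ of mean one. By Lemma 4 we may assume that $\nu Q/m$ converges to $V_\infty A_\infty$, where $V_\infty$ is an independent limit of $V/m$. This product has all moments.

By (c), $s'F(m,d')$ has the same limit for suitable constants $s'$. Tightness of the logarithms keeps $d'$ away from zero and $\log s'$ bounded. A finite limit of $d'$ would produce an infinite moment. If $d'\to\infty$, then $V_\infty A_\infty$ has the law of a multiple of $V_\infty$, and comparing two moments shows that $A_\infty$ is constant. Both are impossible. □

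### Remarks about Theorems 2 and 3

1. Let $m$ be fixed. We have $a_{\max}=k\max_iu_i\le k\min(|w|,\lambda_{\max}/\operatorname{tr}\Sigma)$. If either term in the minimum vanishes, then $b_i/\lambda_i=1-a_i\to1$ uniformly in $i$. Theorem 2 therefore shows that a $\chi^2(m)$ limit exists if and only if
$$\operatorname{tr}\Sigma^4/(\operatorname{tr}\Sigma^2)^2\to0,\tag{10}$$
and then $\nu\sim(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. No convergence of normalized traces is needed. Chen and Qin (2010) use (10) as a sufficient condition for a different statistic.

2. The hypotheses printed in Theorem 3 of Secchi, Stamm and Vantini (2011) do not imply (10). For $\Sigma=\operatorname{diag}(\sqrt p,1,\dots,1)$ the two normalized traces tend to $1$ and $2$, but Lemma 4 shows that $pQ/2$ converges to $V(1+z_1^2)/2$. Their proof uses $\operatorname{tr}\Sigma^4/p^2\to0$, which under their hypotheses is exactly (10). The same example disproves the exact $F$ law proposed in their Conjecture 7.

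3. The correction in $\nu$ matters when $m$ grows. For $\Sigma=I$ we have $R\sim\chi^2(p-k)$, and Lemma 7 shows that the uncorrected factor $p$ works only if $m=o(p^{2/3})$. The factor $\nu$ works whenever $m=o(p)$.

## 3 Inference for the Mean of One or Two Normal Populations

**Corollary 8** (Approximate laws of the generalized $T^2$ and of its pooled version)**.** *Let $\Sigma$ be positive definite, and consider either of the following settings.*

*(i′) One sample of size $n$ from $N_p(\mu,\Sigma)$, with sample covariance matrix $S$, $m=n-1$, and*
$$T^2=n(\overline{\mathbf X}-\mu)'S^+(\overline{\mathbf X}-\mu).$$

*(i″) Two independent samples of sizes $n_a,n_b$ from $N_p(\mu_a,\Sigma)$ and $N_p(\mu_b,\Sigma)$, with $m=n_a+n_b-2$ and*
$$T^2=\frac{n_an_b}{n_a+n_b}\,\mathbf D'S_{pooled}^+\mathbf D,\qquad\mathbf D=\overline{\mathbf X}_a-\overline{\mathbf X}_b-(\mu_a-\mu_b).$$

*If $1\le m\le p$, Theorems 2 and 3 hold with $Q=T^2/m$.*

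*Proof.* The scaled mean or mean difference is $N_p(0,\Sigma)$ and is independent of $mS$ or $mS_{pooled}$, which is $Wishart_p(\Sigma,m)$. □

For one population, let $F_\alpha(m,d)$ be the upper $\alpha$-quantile of $F(m,d)$. The region
$$\Big\{\mathbf x\in\mathbb R^p:\ \frac{\nu n}{m^2}(\overline{\mathbf X}-\mathbf x)'S^+(\overline{\mathbf X}-\mathbf x)\le F_\alpha(m,d)\Big\}$$
has coverage within $C(\zeta+\rho)$ of $1-\alpha$, uniformly in $\alpha$. Replacing $F_\alpha(m,d)$ by $\chi^2_\alpha(m)/m$ gives coverage within $C\eta$ of $1-\alpha$. The associated tests and the two-population regions obey the same bounds.

The constants $\nu$ and $d$ depend on $\Sigma$ only through the ratios of its eigenvalues. They are available whenever $\Sigma$ is known up to scale and rotation.

## 4 Examples

In the first two examples, constants may depend on the condition number or on the exponent.

**Bounded condition number.** Here $u_i\asymp w_i\asymp1/p$, so $\eta\asymp m/p$. The entries of $w-2u$ sum to $-1$, so $m/p\le\varepsilon\le9\eta+\eta^2$. The best $\chi^2(m)$ error thus has order $m/p$. Also $\nu=\sum u_i(1-a_i)/|u|^2\asymp p-m+1$ and $\rho\le Cp^{-1/2}$. The $F$ error is at most $C(p-m+1)^{-1/2}$, which allows $m/p\to1$.

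**Polynomial decay.** Let $\lambda_i=i^{-\beta}$ with $\beta>1$, and let $p\ge2m\ge4$. Equation (1) gives $a_{2m}\le1/2$ and $k\le Ct_0^{1/\beta}$, so $t_0\asymp m^\beta$. Hence $a_i\asymp1-a_i\asymp1$ for $m\le i\le2m$. It follows that $\nu\asymp m$ and $\max_iw_i\asymp|w|^2\asymp1/m$. No $\chi^2(m)$ approximation is valid, but the $F$ error is at most $Cm^{-1/2}$.

**One spike.** Let $\Sigma=\operatorname{diag}(L,1,\dots,1)$ and $m\ge2$. Since $\sum a_i^2\ge k^2/p$, we get $\eta\le mp^2/k^4+m/(p-1)$. For $p^{2/3}\ll m\ll p$, the $\chi^2(m)$ approximation holds uniformly in $L$.

**A faster rate.** Let $m=1$, and let $\Sigma$ have $N$ eigenvalues equal to $1$ and $N^3$ equal to $N^{-2}$. Then $\eta\asymp1/N$ and $|w-2u|^2\le CN^{-3}$, so $\varepsilon\asymp\eta^2$. Thus $\eta$ cannot replace $\varepsilon$ in (2).

## 5 Discussion

For normal data with $m\le p$, Theorem 2 determines both the validity and the accuracy of the $\chi^2(m)$ calibration with a deterministic scale. Theorem 3 gives an approximate law in place of the exact one conjectured in the 2011 report, and it reduces to Srivastava's law for spherical $\Sigma$.

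We do not claim that (4) has optimal order, and the characterization in Theorem 3 requires $\nu\to\infty$. Non-normal data, and the effect of estimating $\nu$ and $d$ from the same sample, are not treated here.

## A Some useful relations among the spectral constants

**Proposition 9.** *For all $p\ge m\ge1$ and all positive definite $\Sigma$:*

*(a) $a_i=ku_i$, $w_i=u_i^2/|u|^2$, $\bar u=k|u|^2=k/(k+\nu)$, $\nu=(1-\bar u)/|u|^2$, and $u=(1-\bar u)v+\bar uw$. If $k\ge1$, then $\delta=k(1-\bar u)$, $1/\delta=1/k+1/\nu$, and $\bar u/\delta=1/\nu$.*

*(b) $\bar v\le\bar u\le\bar w\le a_{\max}$, $|\gamma_j|\le\bar w$, $|u|\le|w|$, and $|u|,|v|\le\nu^{-1/2}$. Each of $u_i$, $v_i$, $1/\delta$, $\kappa^2$ is at most $2\sigma^2$.*

*(c) $\bar w^2/\delta\le\min(\zeta^2,k\zeta^4)$ and $1/d\le11\zeta^2$.*

*(d) $\tau^2\ge c\zeta^2\min(1,m\zeta^2)$. If $\nu\ge1$, then $\kappa\le2\nu^{-1/4}$. If $\zeta\le1$, then $\kappa^2\le2\zeta\min(1,m\zeta^2)$.*

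*(e) If $\eta\le1/2$, then $m\zeta^2\le3\eta$ and $m\tau^2\asymp\varepsilon$.*

*Proof.* Part (a) follows from the definitions and $\sum a_i=k$.

(b) For $k\ge1$, Cauchy–Schwarz gives $\bar w=\sum u_ia_i^2/\bar u\ge\bar u$, and the mixture identity in (a) gives $\bar v\le\bar u$. Since $v_i=a_i(1-a_i)/\delta$, we have $|v|^2\le\bar v/\delta\le1/\nu$. For $k=0$ we have $v=u$ and $\sigma\ge1$. Hölder's inequality gives $|u|^6\le\sum u_i^4$, that is, $|u|\le|w|$. The other bounds follow from (a).

(c) We have $\bar w=k\langle u,w\rangle\le k|u||w|$. Hence $\bar w^2/\delta\le(k/\nu)|w|^2$, and also $\bar w^2/k+\bar w^2/\nu\le|w|^2+1/\nu$. Finally, $|\ell|\le3\zeta$.

(d) From $|w|\le|\ell|+2\nu^{-1/2}$ we get $\zeta^2\le2|\ell|^2+9/\nu$. Moreover, $\gamma_1^2+\gamma_2^2\ge\bar u^2/2$. Thus either $|\ell|^2\ge\zeta^2/4$, or
$$\frac1\nu\ge\frac{\zeta^2}{18}\quad\text{and}\quad\frac{\gamma_1^2+\gamma_2^2}{\delta}\ge\frac{k}{2\nu(k+\nu)}\ge c\zeta^2\min(1,k\zeta^2).\tag{11}$$
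Adding $\zeta^4$ gives the bound on $\tau$. Next, $\kappa^2=(k/\nu)\max_iw_i\le m\zeta^3$ and $\kappa^2\le1/k+1/\nu$. Bounding a minimum by a geometric mean gives $\kappa^2\le1/\nu+(|w|/\nu)^{1/2}$. Both bounds on $\kappa$ follow.

(e) Here $\bar u\le\eta\le1/2$, so $1/\nu\le2|w|^2$ and $m\zeta^2\le3\eta$. Also
$$|\ell+w-2u|=|v-u|=\frac{\bar u\,|w-u|}{1-\bar u}\le4\eta|w|,$$
so $\varepsilon\asymp m|\ell|^2+\eta^2$. By (c), $m\tau^2\le m|\ell|^2+C\eta^2$. By (d), $m\tau^2\ge\max(m|\ell|^2,c\eta^2)$. □

## B Proof of Lemma 4

We may take $\mu=0$ and $\Sigma=\Lambda=\operatorname{diag}(\lambda_i)$.

**Step 1: factorization.** Write $W=YY'$, where $Y=[\mathbf Y_1,Z]$ has $m$ independent $N_p(0,\Lambda)$ columns. Then $Q=|(Y'Y)^{-1}Y'\mathbf X|^2$. Given $Y$, the vector inside the norm is $N_m(0,M)$, with
$$M=(Y'Y)^{-1}Y'\Lambda Y(Y'Y)^{-1}.$$
The law of $M$ is invariant under orthogonal conjugation. Splitting a standard normal vector into length and direction shows that $Q$ has the law of $VM_{11}$, with $V$ independent of $M$.

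Let $\mathbf r=\mathbf Y_1-Z\beta$ be the least squares residual of $\mathbf Y_1$ on $Z$. The first column of $Y(Y'Y)^{-1}$ is $\mathbf r/|\mathbf r|^2$, so we take
$$R=1/M_{11}=|\mathbf r|^4/\mathbf r'\Lambda\mathbf r.\tag{12}$$
For $k=0$ this has the law of $R^*$, and the lemma follows with $\omega=1$. Assume from now on that $k\ge1$.

**Step 2: the law of $R$.** This is a Kac–Rice type computation (see Azaïs and Wschebor, 2009), which we justify directly. For fixed $Z$, the decomposition $\mathbf Y_1=\mathbf r+Z\beta$ has Jacobian $\det(Z'Z)^{1/2}$. Moreover, for Borel $\Phi(Z,\mathbf r)\ge0$,
$$\int dZ\int_{\mathbf r\perp\operatorname{Im}Z}\frac{\Phi\,d\mathbf r}{\det(Z'Z)^{1/2}}=\int\frac{d\mathbf r}{|\mathbf r|^k}\int_{Z'\mathbf r=0}\Phi\,dZ.$$
Indeed, let $\Phi$ be continuous with compact support in $\{\operatorname{rank}Z=k,\ \mathbf r\ne0\}$. Both sides are then the limit, as $x\downarrow0$, of $(2x)^{-k}\iint\Phi\,1\{\|Z'\mathbf r\|_\infty\le x\}$. The two measures therefore coincide.

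For $\mathbf b\in\mathbb R^k$ put $\mathbf r_b=\mathbf Y_1-Z\mathbf b$. It follows that the density of $(\beta,\mathbf r)$ at $(\mathbf b,\mathbf x)$ is the product of three factors:

- the density of $\mathbf r_b$ at $\mathbf x$;
- the density of $Z'\mathbf r_b$ at zero, given $\mathbf r_b=\mathbf x$;
- $E[\det(Z'Z)\mid\mathbf r_b=\mathbf x,\ Z'\mathbf r_b=0]$.

Put $q=|\mathbf b|^2$, rotate $\mathbf b$ to the first axis, and write $Z=\Lambda^{1/2}U$ and $\mathbf r_b=\sqrt{1+q}\,\Lambda^{1/2}g$. The first column of $U$ is $(\tilde g-\sqrt q\,g)/\sqrt{1+q}$. Here $g$, $\tilde g$ and the other columns of $U$ are independent standard normal vectors. With $\mathbf n=\Lambda g/|\Lambda g|$, the second factor is
$$(2\pi)^{-k/2}|\Lambda g|^{-k}(1+q)^{-(k-1)/2}e^{-q(\mathbf n'g)^2/2}.$$

Conditioning on $Z'\mathbf r_b=0$ replaces $U$ by $PU$, where $P=I-\mathbf n\mathbf n'$. Let $J$ be a set of $k$ indices, and put $\mathbf h=Pg$ and $\theta=1-|\mathbf n_J|^2$. The principal submatrix $P_J$ has determinant $\theta$ and adjugate $\theta I+\mathbf n_J\mathbf n_J'$.

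The rows of $PU$ indexed by $J$ form a square matrix whose columns are independent given $g$. The first column has second moment matrix $\Omega=(P_J+q\mathbf h_J\mathbf h_J')/(1+q)$, and the others are $N(0,P_J)$. Its expected squared determinant is
$$(k-1)!\operatorname{tr}(\Omega\operatorname{adj}P_J)=\frac{(k-1)!}{1+q}H_J,\qquad H_J=k\theta+q\big(\theta|\mathbf h_J|^2+(\mathbf n_J'\mathbf h_J)^2\big).$$

Let $E_J$ denote the average over such sets $J$, with probabilities proportional to $\prod_{i\in J}\lambda_i$. By the Cauchy–Binet formula, $R$ has the law of $(1+q)(\mathbf n'g)^2$ when $(q,g)$ has a law proportional to
$$\Big(\frac{q}{(1+q)|\Lambda g|^2}\Big)^{k/2}\frac{E_JH_J}{\sqrt{1+q}}\;e^{-(|g|^2+q(\mathbf n'g)^2)/2}\,\frac{dq}{q}\,dg .$$

For fixed $g$, substitute $q=t_1|\Lambda g|^2/g'\Lambda g$. Then $dq/q=dt_1/t_1$ and $q(\mathbf n'g)^2=t_1g'\Lambda g$. The first factor becomes
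$$\Big(\frac{t_1}{g'\Lambda(I+t_1\Lambda)g}\Big)^{k/2}=\text{const}\cdot\int_0^\infty(t_1t_2)^{k/2}e^{-t_2g'\Lambda(I+t_1\Lambda)g/2}\,\frac{dt_2}{t_2}.$$
The total exponent is now $-g'(I+t_1\Lambda)(I+t_2\Lambda)g/2$. Put $z_i=g_i\{(1+t_1\lambda_i)(1+t_2\lambda_i)\}^{1/2}$. We obtain standard normal $z_i$ and two independent copies of (5), weighted by
$$\omega\propto(1+q)^{-1/2}E_JH_J.\tag{13}$$
Finally, $(1+t_j\lambda_i)^{-1}=(1-a_i)e_{ji}$, so
$$(1+q)(\mathbf n'g)^2=\frac{g'\Lambda(I+t_1\Lambda)g\cdot g'\Lambda g}{|\Lambda g|^2}=R^*.$$

**Step 3: moment bounds.** Assume $\nu\ge1$, so that $1/2\le\delta\le\nu$. The variable $x_j=\log(1+y_j)$ has density proportional to $e^{-\psi}$, where $\psi(0)=0$ and
$$2\psi'(x)=\delta y\sum_i\frac{v_i}{1+a_iy},\qquad y=e^x-1.\tag{14}$$
For $x>0$, Jensen's inequality and $\bar v/\delta\le1/\nu$ give $\psi'(x)\ge\frac14\min(\delta x,\nu)$. For $x<0$, we have $-\psi'(x)\ge\frac\delta4\min(|x|,1)$. Also $\psi(x)\le C$ for $|x|\le\delta^{-1/2}$.

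Thus $\sqrt\delta\,x_j$ has uniformly exponential tails, and its density is bounded below on $[-1,1]$. The same inequalities give $Ee^{rx_j}\le C_r$ if $\nu\ge4(r+1)$, and $Ee^{-rx_j}\le C_r$ if $\delta\ge4(r+1)$. Since $|y_j|\le|x_j|\max(1,e^{x_j})$,
$$y_j=O(\delta^{-1/2}),\qquad\operatorname{Var}y_j\ge c/\delta.\tag{15}$$

Let $K=\prod_{j=1}^2\max_i\max(e_{ji},1/e_{ji})$. We claim that $K=O(1)$. Each factor is at most $e^{|x_j|}$, which bounds its $r$th moment when $\delta\ge4(r+1)$. If $\delta<4(r+1)$ and $\nu$ is large, then $k\le2\delta$ and $a_{\max}\le k\nu^{-1/2}\le1/2$. Each factor is then at most $\max(2,e^{x_j})$, and the claim follows.

Write $A_f=\sum f_ie_iz_i^2$, with $e_i=e_{2i}$ for $f=u$ and $e_i=e_{1i}e_{2i}$ otherwise. From $e_{ji}-1=-a_iy_je_{ji}$ we obtain
$$|e_i-1|\le Ka_i(|y_1|+|y_2|),\qquad|e_i-1+a_i(y_1+y_2)|\le Ka_i^2(|y_1|+|y_2|)^2,\tag{16}$$
with $y_1$ omitted when $f=u$. Since $\xi_f=O(|f|)$, it follows that $A_f=1+O(|f|+\bar f/\sqrt\delta)$.

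If $\max_if_i\le1/n_0$, concavity of the logarithm gives $Ee^{-x(1+\xi_f)}\le(1+2x/n_0)^{-n_0/2}$. Integrating against $x^{r-1}$ bounds $E(1+\xi_f)^{-r}$ when $n_0=2r+1$. Since $A_f\ge(1+\xi_f)/K$,
$$A_u^{\pm1},\,A_v^{\pm1}=1+O(\nu^{-1/2}),\qquad A_f^{\pm1},\,(1+\xi_f)^{\pm1}=1+O_*(\zeta)\quad(f=u,v,w).\tag{17}$$
By (16), $(1+\xi_w)/A_w=1+O(\kappa)$. With Proposition 9(d), this proves the assertion about $R^*$.

**Step 4: the random set $J$.** The indicators $I_i=1\{i\in J\}$ are independent Bernoulli$(a_i)$ variables conditioned to sum to $k$. This is the rejective sampling of Hájek (1964). Write $\|\cdot\|_J$ for the $L^2$ norm under $E_J$. We claim that, for all real $f_i$,
$$\Big\|\sum_if_i(I_i-a_i)\Big\|_J^2\le C\sum_if_i^2a_i(1-a_i),\qquad E_JI_i\le Ca_i,\qquad E_J(1-I_i)\le C(1-a_i).\tag{18}$$

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). By Chebyshev's inequality, the conditioning event therefore has probability at least $c/(1+\sqrt\delta)$.

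Split the indices into two blocks, each with unconditional variance at least $\delta/2-1/4$. Fourier inversion and the bound $|1-a+ae^{\mathrm ix}|\le e^{-2a(1-a)\sin^2(x/2)}$ show that all atoms of either block sum are at most $C/(1+\sqrt\delta)$. By Bayes' formula, the conditional law of each block has density at most $C$ with respect to its product law. This proves (18).

**Step 5: the weight.** Put $\alpha=1+y_1$ and $s_i=e_{1i}e_{2i}z_i^2\le Kz_i^2$, and define
$$G_J=\sum_{i\in J}(1-a_i)^2s_i,\qquad D_J=\alpha\sum_{i\in J}a_i(1-a_i)s_i,\qquad N_J=\alpha^2\sum_{i\in J}a_i^2s_i.$$
These are the sums over $J$ of $g_i^2$, $t_1\lambda_ig_i^2$ and $t_1^2\lambda_i^2g_i^2$. Let $D$ and $N$ be the corresponding sums over all indices. Then
$$D=\alpha\delta A_v,\qquad D+N=\alpha kA_u,\qquad q=N/D,\qquad\theta=N_{J^c}/N,\qquad q(\mathbf n'g)^2=D.$$

Expanding $\mathbf h=g-(\mathbf n'g)\mathbf n$ gives
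$$\theta|\mathbf h_J|^2+(\mathbf n_J'\mathbf h_J)^2=\theta\big(G_J-(\mathbf n'g)^2\big)+(\mathbf n'g)^2D_{J^c}^2/D^2.$$
Hence $H_J=\theta(k-D)+(N_{J^c}G_J+D_{J^c}^2)/D$. With $\mathcal E_1=N_{J^c}-D_J$ and $\mathcal E_2=G_J-D_{J^c}$, this reads
$$H_J=D+\theta(k-D-N)+\mathcal E_1\Big(1+\frac{D_{J^c}}D\Big)+\frac{N_{J^c}}{D}\,\mathcal E_2.\tag{19}$$

Let $\varpi=(\delta\bar v)^{1/2}\le\min(\sqrt\delta,\delta/\sqrt\nu)$, and set
$$M_1=\sum a_i^2(1-a_i)s_i=O(\varpi^2),\qquad M_2=\sum a_i(1-a_i)^2s_i=O(\delta).$$
By (18),
$$\|N_{J^c}/\alpha^2-M_1\|_J+\|D_J/\alpha-M_1\|_J=O(\varpi),$$
$$\|G_J-M_2\|_J+\|D_{J^c}/\alpha-M_2\|_J=O(\sqrt\delta).$$
Using (15) and (17), we get
$$\|\mathcal E_1\|_J=O(\varpi),\qquad\|\mathcal E_2\|_J=O(\sqrt\delta),\qquad\|N_{J^c}/D\|_J=O\big((\varpi^2+\varpi)/\delta\big).$$
Only nonnegative powers of $\alpha$ enter these three bounds. By Cauchy–Schwarz, the last two terms of (19) have $E_J$-average $O(\varpi)$. With $\theta_0=E_J\theta$, we conclude that
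$$\frac{E_JH_J}{\delta}=1+\alpha(A_v-A_u)+\Big(1-\frac{k\theta_0}{\delta}\Big)(\alpha A_u-1)+O(\nu^{-1/2}).\tag{20}$$
The second term is $O(\nu^{-1/2})$, and $\alpha A_u-1=O(\delta^{-1/2})$. To bound the third term, note that (18) gives
$$\theta_0\le C\sum w_i(1-a_i)s_i/A_w,\qquad1-\theta_0\le C\sum w_ia_is_i/A_w.$$

If $k\ge\nu$, then $\delta\ge\nu/2$ and $\max_iw_i\le1/(k\bar u)\le2/\nu$, so $1/A_w=O(1)$. Since $1-\bar w\le1-\bar u=\delta/k$, we get $\theta_0=O(\delta/k)$. The third term is then $O(\nu^{-1/2})$.

If $k<\nu$, then $\delta\ge k/2$ and $|1-k\theta_0/\delta|\le(1-\theta_0)+k/\nu$. The part $k/\nu$ contributes $O(\nu^{-1/2})$. Also $1-\theta_0\le Ca_{\max}$ and $1-\theta_0=O_*(\bar w)$. The remaining contribution is therefore both $O(\kappa)$ and $O_*(\zeta)$.

Thus (20) is both $1+O(\nu^{-1/4})$ and $1+O_*(\zeta)$. Finally, $(1+q)^{-1/2}=(\delta/k)^{1/2}(A_v/A_u)^{1/2}$. Using (17) and normalizing (13) to have mean one completes the proof. □

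## C Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* The bound on $y_j$ is (15). Write $A_f=(1+\xi_f)(1+\Delta_f)$. By (17),
$$\frac{\sum f_ia_iz_i^2}{1+\xi_f}-\bar f=\frac{\sum f_i(a_i-\bar f)(z_i^2-1)}{1+\xi_f}=O_*(a_{\max}\zeta).$$
Since $\bar f/\sqrt\delta\le\min(\zeta,\kappa)$, (16) yields
$$\Delta_f=-\bar f\,(y_1+y_2)+O_*(\zeta\kappa),\qquad\Delta_f^2=O_*(\zeta\kappa),$$
again with $y_1$ omitted when $f=u$. Use $|\log(1+x)-x|\le x^2/(1+x)$ and $1/(1+\Delta_f)\le K$ to obtain
$$\Theta=G+\gamma_1y_1+\gamma_2y_2+O_*(\zeta\kappa),\qquad G=\log\frac{(1+\xi_u)(1+\xi_v)}{1+\xi_w}=\xi_\ell+O_*(\zeta^2).\tag{21}$$
This proves (6).

*Proof of (7).* Proposition 9(d) gives $\zeta\kappa\le C\zeta^{1/2}\tau$, so the upper bound follows from (21). The variables $G,y_1,y_2$ are independent. By (15), the lower bound follows once we show that
$$\operatorname{Var}G+(\gamma_1^2+\gamma_2^2)/\delta\ge c\tau^2.\tag{22}$$
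By (21), $(\operatorname{Var}G)^{1/2}\ge\sqrt2|\ell|-C_1\zeta^2$ for a universal $C_1\ge1$. This proves (22) if $|\ell|\ge3C_1\zeta^2$. Otherwise (11) holds, provided $\zeta_0$ is small. For $k\ge1$ it gives $(\gamma_1^2+\gamma_2^2)/\delta\ge c\zeta^4$, and (22) follows.

It remains to treat $k=0$ and $|\ell|<3C_1\zeta^2$. Then $u=v$, $|u|\asymp\zeta$, $\tau\asymp\zeta^2$, and $\xi_w=2\xi_u+O(\zeta^2)$. One more term in the expansion of the logarithms gives
$$G=\xi_\ell-\xi_u^2+\tfrac12\xi_w^2+O_*(\zeta^3)=\xi_\ell+\xi_u^2+O_*(\zeta^3).$$
The off-diagonal part of $\xi_u^2$ is orthogonal to every function of a single $z_i$. Its variance is $8\sum_{i\ne j}u_i^2u_j^2=8|u|^4(1-|w|^2)\ge c\zeta^4$. This proves (22).

*Proof of (8).* We combine Stein's method with integration by parts, as in Nourdin and Peccati (2012). Define
$$\mathcal D=\sum_i\ell_iz_i\,\partial_{z_i}+\frac2\delta\sum_j\gamma_j\,\partial_{x_j},\qquad L=\xi_\ell+\frac2\delta\sum_j\gamma_j\psi'(x_j).$$
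The functions $z_i\partial_{z_i}\Theta$ and $\partial_{x_j}\Theta$ are bounded, so integration by parts gives $E[L\varphi(\Theta)]=E[\varphi'(\Theta)\mathcal D\Theta]$. By (14), $2\psi'(x_j)/\delta=y_j+O(\bar v/\delta)$. Hence (6) implies
$$\Theta-L=O_*(\zeta\sigma).\tag{23}$$

Next, (16) and (17) give
$$\sum_i\ell_iz_i\partial_{z_i}\log A_f=\frac{2\sum\ell_if_ie_iz_i^2}{A_f}=2\langle\ell,f\rangle+O_*\Big(\big(\textstyle\sum\ell_i^2f_i^2\big)^{1/2}+\zeta^2\kappa+\zeta^3\Big).$$
We have $(\sum w_i^4)^{1/2}=\rho\sigma^2$, and $(\sum f_i^4)^{1/2}\le2\sigma^2\zeta$ for $f=u,v$ by Proposition 9(b). The error is therefore $O_*((\zeta+\rho)\sigma^2)$.

Similarly, $\partial_{x_1}A_u=0$, and in all other cases
$$\partial_{x_j}\log A_f=-\frac{(1+y_j)\sum f_ia_ie_{ji}e_iz_i^2}{A_f}=-\bar f+O_*\big(\zeta+\bar f/\sqrt\delta\big)=-\bar f+O_*(\zeta).$$
Thus $\partial_{x_j}\Theta=\gamma_j+O_*(\zeta)$. Since $1/\delta\le2\sigma^2$, we obtain $\mathcal D\Theta=2/d+O_*((\zeta+\rho)\sigma^2)$. Together with (23), this proves (8). □

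*Proof of Lemma 6.* We first show that $\nu\to\infty$. Suppose instead that $\nu\le\nu_1$ along a subsequence, where the constant $\nu_1$ may be taken large.

The Paley–Zygmund inequality gives $P(1+\xi_w\ge1/2)\ge1/12$. By Lemma 4, every triple with $\nu=\nu_1$ therefore satisfies
$$P(R\le4\nu_1)\ge1/24.\tag{24}$$
We extend (24) to $\nu\le\nu_1$. Write $Y=\Lambda^{1/2}\tilde U$, with $\tilde U$ standard normal. Then $1/R=|\vartheta|^2$, where $\vartheta$ minimizes $\vartheta'\Lambda^{-1}\vartheta$ subject to $\tilde U'\vartheta=(1,0,\dots,0)'$.

Replacing $\Lambda$ by $(\Lambda^{-1}+xI)^{-1}$, $x\ge0$, adds the penalty $x|\vartheta|^2$ and so cannot decrease $R$. Along this path $\nu$ is continuous and, by scale invariance, tends to $p-k$ as $x\to\infty$. If $p-k>\nu_1$, stop where $\nu=\nu_1$. Otherwise let $x\to\infty$, which bounds $R$ by a $\chi^2(p-k)$ variable, and use Markov's inequality. In both cases (24) holds. Hence $s$ is bounded along the subsequence.

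On the other hand, let $\Pi$ be the projection onto $(\operatorname{Im}Z)^\perp$. Given $Z$, we have $\mathbf r\sim N(0,\Pi\Lambda\Pi)$, and (12) gives $R\ge|\mathbf r|^2/\|\Pi\Lambda\Pi\|_{op}$. So $R$ stochastically dominates $\chi^2(1)$. This is incompatible with $R/s\to1$ for bounded $s$. Therefore $\nu\to\infty$.

Lemma 4 now gives $(s/\nu)(1+\xi_w)\to1$ in probability. Since $E(1+\xi_w)=1$, the sequence $\nu/s$ is bounded. Thus $1+\xi_w-\nu/s$ tends to zero in probability and is bounded in $L^4$. Its variance $2|w|^2$ tends to zero, and so does $\zeta$. □

*Proof of Lemma 7.* We have $f_m(x)=f_m(0)\exp\{-m(e^x-1-x)/2\}$, with $f_m(0)\asymp\sqrt m$ by Stirling's formula. At $x=\log(V/m)$,
$$f_m'/f_m=(m-V)/2,\qquad f_m''/f_m=(m-V)^2/4-V/2.$$
These identities give the two $L^1$ bounds. Taylor's formula gives $\|f_m(\cdot-x)-f_m+xf_m'\|_1\le mx^2/2$, and averaging over $x=T$ proves the upper bound.

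For the lower bound put $f_*=f_m(0)/e$. The set $\mathcal I=\{f_m\ge f_*\}$ is an interval of length $|\mathcal I|\asymp m^{-1/2}$. The concave function $\log(f_m/f_*)$ vanishes at its endpoints and equals one at zero. Hence, on $\mathcal I$,
$$f_m-f_*\ge f_*\operatorname{dist}(\cdot,\partial\mathcal I)/|\mathcal I|.$$
Since $f_m\le f_*$ outside $\mathcal I$, for every real $x$,
$$\int_{\mathcal I}f_m-\int_{\mathcal I-x}f_m\ge\int_{\mathcal I\setminus(\mathcal I-x)}(f_m-f_*)\ge\frac{f_*\min(|x|,|\mathcal I|/2)^2}{2|\mathcal I|}\ge c\min(1,mx^2).$$
The average of the left side over $x=T$ is at most $2d_K(Ve^T,V)$. □
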